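\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Notation}{Notation}
\newcommand{\corr}[2]{\langle #1,#2\rangle_N}

\title{A short proof of the persistence of excitation theorem for stable linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of a theorem of Petreczky and Bako: if an input satisfies their PE condition, then the Markov-parameters of any $l_1$-stable discrete-time linear switched system can be estimated consistently from the noise-free response to this one input. The proof reads the Markov-parameters as the coefficients of the output in an orthogonal family of signals. It extends to all systems which are uniformly exponentially stable under arbitrary switching. An example with an unbounded input shows that marginal stability is not enough.
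\end{abstract}

\section{Introduction}
The paper concerns the identification of a \emph{discrete-time linear switched system} (DTLSS) from a single experiment. The system starts at rest, the switching signal is part of the input, and the output is observed without noise. An infinite input is \emph{asymptotically persistently exciting} if longer and longer records of the experiment yield estimates which converge to the Markov-parameters of the system.

Petreczky and Bako \cite{PB} introduced a deterministic condition on the input, called the PE condition. Roughly, it asks that the continuous input be white, with non-singular covariance, along the occurrences of each finite word of modes. Their main result is that every such input is asymptotically persistently exciting for every input-output map with an $l_1$-stable DTLSS realization.

\medskip\noindent\textbf{Contribution of the paper}
We give a simpler proof of this result, with the hypotheses unchanged (Theorem~\ref{th:main}). To each word $v$ of modes we attach a signal $z^v$, which is a delayed copy of the continuous input, set to zero except at the times when $v$ has just occurred. The output is the sum of these signals weighted by the Markov-parameters, and the PE condition makes them orthogonal in time average. Hence each Markov-parameter can be extracted like a Fourier coefficient of an absolutely convergent series.

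The proof in \cite{PB} goes through the state, in three stages. First the state is shown to be uncorrelated with the current input, by rearranging a multiple sum along an enumeration of all words. Then the correlations of later states with that input are computed by induction on a word, with an auxiliary second word carried through the induction. Finally the result is transferred to the output. Here the single identity \eqref{eq:key} takes the place of these stages, so that the state correlations, the rearrangement and the induction all disappear. We keep from \cite{PB} the idea of correlating output and input, and the use of the Cauchy--Schwarz inequality to justify a termwise limit.

We add two complements, which the main proof does not need. The argument extends to uniformly exponentially stable systems (Theorem~\ref{th:exp}), which realize more maps than $l_1$-stable ones. On the other hand, the conclusion can fail if the products of the system matrices are merely bounded (Theorem~\ref{th:sharp}).

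\medskip\noindent\textbf{Related work}
Extracting the kernels of an orthogonal expansion by cross-correlation is the method of Wiener, Lee and Schetzen \cite{LS}. For stable linear systems, the corresponding calculus of time averages can be found in \cite[Chapter~2]{Ljung}. The signals $z^v$ are not new either. They are used in stochastic realization theory \cite{PV}, and in \cite{RMPB} their orthogonality in expectation defines white noise relative to a switching process. The closest work is \cite{RPD}, which treats bounded i.i.d.\ inputs and i.i.d.\ switching. It expands the output in these signals, expresses the Markov-parameters as expectations, and passes to time averages by concentration inequalities for weakly dependent processes. See \cite{CTP} for correlation analysis of parameter-varying systems, and \cite{SRD} for regression over the occurrences of a word, which is the form our estimator takes.

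These results on switched systems are probabilistic, and they do not cover an arbitrary sequence satisfying the PE condition. Our observation is that the orthogonal expansion can be applied directly to each such sequence. Our comparison with \cite{PB} refers to the 2011 text; we have not had access to the later journal version \cite{PBj}.

\medskip\noindent\textbf{Outline of the paper}
The systems are defined in \S\ref{sec:sys}, and their Markov-parameters in \S\ref{sec:markov}. The main theorem is proved in \S\ref{sec:uni}, and the stability assumption is examined in \S\ref{sec:stab}. The appendix contains only the counterexample.

\medskip\noindent\textbf{Notation}
For a finite set $Q$, we write $Q^*$ for the set of words over $Q$, $Q^+$ for the non-empty words, and $W$ for the words of length at least $2$. The length of $v$ is $|v|$. A word $v$ is a \emph{suffix} of $s$ if $s=v'v$ for some $v'\in Q^*$. The Euclidean norm and the induced matrix norm are both written $\|\cdot\|$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

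By \emph{dominated convergence} we mean the following fact about series of matrices: if $a_{i,N}\to a_i$ as $N\to\infty$ for each $i$, and $\|a_{i,N}\|\le b_i$ with $\sum_i b_i<\infty$, then $\sum_i a_{i,N}\to\sum_i a_i$. It holds because $\limsup_N\|\sum_i(a_{i,N}-a_i)\|\le 2\sum_{i\notin F}b_i$ for every finite set $F$.

\section{Linear switched systems}
\label{sec:sys}
We work in the setting of \cite{PB}.

\begin{Definition}[DTLSS]
A DTLSS with set of modes $Q=\{1,\dots,D\}$ is a system
\begin{equation}
\label{eq:sys}
\Sigma:\qquad x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t,\qquad x_0=0,
\end{equation}
with input $(q_t,u_t)\in Q\times\mathbb R^m$, state $x_t\in\mathbb R^n$ and output $y_t\in\mathbb R^p$.
\end{Definition}

\begin{Definition}[Realization]
An input-output map $f$ assigns a vector of $\mathbb R^p$ to each non-empty finite input sequence. The system $\Sigma$ realizes $f$ if $y_t=f((q_0,u_0)\cdots(q_t,u_t))$ for all inputs and all $t\ge0$.
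\end{Definition}

For $v=\sigma_1\cdots\sigma_k\in Q^*$ put $A_v=A_{\sigma_k}\cdots A_{\sigma_1}$, the empty product being the identity.

\begin{Definition}[Stability]
The system $\Sigma$ is $l_1$-stable if $\sum_{v\in Q^*}\|A_vx\|<\infty$ for all $x\in\mathbb R^n$.
\end{Definition}

\section{Overview of Markov-parameters}
\label{sec:markov}
The \emph{Markov-parameter} of $f$ indexed by $s=\sigma_0\cdots\sigma_k\in W$ is the $p\times m$ matrix $S^f(s)$ whose $i$th column is $f((\sigma_0,e_i)(\sigma_1,0)\cdots(\sigma_k,0))$. We say that $f$ has a \emph{generalized convolution representation} (GCR) if, for every input,
\begin{equation}
\label{eq:gcr}
f((q_0,u_0)\cdots(q_t,u_t))=\sum_{\tau=0}^{t-1}S^f(q_\tau\cdots q_t)\,u_\tau .
\end{equation}
These notions come from realization theory \cite{PBS}. We need only the following elementary fact about them.

\begin{Lemma}
\label{lem:gcr}
If $\Sigma$ realizes $f$, then $f$ has a GCR, and $S^f(rvq)=C_qA_vB_r$ for $r,q\in Q$, $v\in Q^*$. If $\Sigma$ is also $l_1$-stable, then $\sum_{s\in W}\|S^f(s)\|<\infty$.
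\end{Lemma}
\begin{proof}
Solving \eqref{eq:sys} gives $y_t=\sum_{\tau=0}^{t-1}C_{q_t}A_{q_{t-1}}\cdots A_{q_{\tau+1}}B_{q_\tau}u_\tau$, which yields the first claim. The second follows from $\|C_qA_vB_r\|\le\|C_q\|\sum_{i=1}^m\|A_vB_re_i\|$.
\end{proof}

\section{Main results of the paper}
From now on $w=\{(q_t,u_t)\}_{t\ge0}$ is an infinite input, and $y_t=f((q_0,u_0)\cdots(q_t,u_t))$ is the response of $f$. For $v\in Q^+$, let $\chi(t,v)$ be $1$ if $q_t\cdots q_{t+|v|-1}=v$, and $0$ otherwise. The next two definitions are those of \cite{PB}.

\begin{Definition}[Asymptotic persistence of excitation]
The input $w$ is asymptotically persistently exciting for $f$ if from the data $\{(q_t,u_t,y_t)\}_{t=0}^N$ one can compute matrices $S_N(s)$ such that $S_N(s)\to S^f(s)$ as $N\to\infty$, for every $s\in W$.
\end{Definition}

In \cite{PB} this is phrased in terms of the matrices $M^f(v)$ with blocks $S^f(rvq)$, $r,q\in Q$. Estimating these matrices is the same as estimating their blocks.

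\begin{Definition}[PE condition]
The input $w$ satisfies the PE condition if there are a positive definite matrix $\mathcal R$ and numbers $\pi_v>0$ such that, for all $v\in Q^+$ and $j\ge1$, as $N\to\infty$,
\begin{align}
\frac1N\sum_{t=0}^N u_{t+j}u_t^T\chi(t,v)&\to0, \label{eq:pe1}\\
\frac1N\sum_{t=j}^N u_{t-j}u_t^T\chi(t-j,v)&\to0, \label{eq:pe2}\\
\frac1N\sum_{t=0}^N u_tu_t^T\chi(t,v)&\to\pi_v\mathcal R. \label{eq:pe3}
\end{align}
\end{Definition}

\subsection{Universal persistently exciting inputs}
\label{sec:uni}

\begin{Notation}
For $v\in W$, for vector signals $a,b$ and for $N\ge1$, put
\[
z^v_t=\begin{cases}u_{t-|v|+1}&\text{if $v$ is a suffix of $q_0\cdots q_t$,}\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad
\corr ab=\frac1N\sum_{t=0}^N a_tb_t^T .
\]
\end{Notation}

Our estimate of $S^f(s)$ is
\begin{equation}
\label{eq:est}
S_N(s)=\corr{y}{z^s}\,\corr{z^s}{z^s}^{-1},
\end{equation}
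with $S_N(s)=0$ if the inverse does not exist. It is computed from the data up to time $N$ alone, without knowledge of $\mathcal R$, of $\pi_s$ or of the system.

\begin{Theorem}[Main result, \cite{PB}]
\label{th:main}
Let $w$ satisfy the PE condition, and let $f$ have an $l_1$-stable DTLSS realization. Then $S_N(s)\to S^f(s)$ for every $s\in W$. In particular, $w$ is asymptotically persistently exciting for $f$.
\end{Theorem}

The proof uses one lemma, which involves the input only.

\begin{Lemma}[Orthogonality]
\label{lem:orth}
If $w$ satisfies the PE condition, then there is a constant $K$ such that for all $v,s\in W$,
\[
\sup_{N\ge1}\|\corr{z^v}{z^s}\|\le K,
\qquad
\lim_{N\to\infty}\corr{z^v}{z^s}=\begin{cases}\pi_s\mathcal R&\text{if }v=s,\\0&\text{if }v\ne s.\end{cases}
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
The words appearing in \eqref{eq:gcr} are exactly the suffixes of $q_0\cdots q_t$ which lie in $W$. Thus $y_t=\sum_{v\in W}S^f(v)z^v_t$, with finitely many non-zero terms for each $t$, and so
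\begin{equation}
\label{eq:key}
\corr{y}{z^s}=\sum_{v\in W}S^f(v)\,\corr{z^v}{z^s}.
\end{equation}
By Lemma~\ref{lem:orth}, the term indexed by $v$ tends to $0$ unless $v=s$, and its norm is at most $K\|S^f(v)\|$. These bounds are summable by Lemma~\ref{lem:gcr}. Dominated convergence gives $\corr{y}{z^s}\to S^f(s)\,\pi_s\mathcal R$. Since $\corr{z^s}{z^s}$ tends to the invertible matrix $\pi_s\mathcal R$, we get $S_N(s)\to S^f(s)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:orth}]
Each $z^v$ is a delayed copy of $u$ with some values replaced by zero. Hence, by the Cauchy--Schwarz inequality,
\[
\|\corr{z^v}{z^s}\|\le\frac1N\sum_{t=0}^N\|z^v_t\|\,\|z^s_t\|\le\frac1N\sum_{t=0}^N\|u_t\|^2 .
\]
The right-hand side converges, as one sees by taking the trace of \eqref{eq:pe3} and summing over the one-letter words. Let $K$ be its supremum over $N\ge1$.

For the limit we may assume $|v|\le|s|$, since exchanging $v$ and $s$ transposes the matrix. If $v$ is not a suffix of $s$, then no word has both as suffixes, and $\corr{z^v}{z^s}=0$. If $v$ is a suffix of $s$, then indexing the occurrences of $s$ by their starting times gives
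\[
\corr{z^v}{z^s}=\frac1N\sum_{t=0}^{N-|s|+1}u_{t+|s|-|v|}\,u_t^T\,\chi(t,s).
\]
As $(N-|s|+1)/N\to1$, this tends to $0$ by \eqref{eq:pe1} if $v\neq s$, and to $\pi_s\mathcal R$ by \eqref{eq:pe3} if $v=s$.
\end{proof}

The proof of the main result is now complete.

\begin{Remark}[Relaxation of the PE condition]
To estimate a given $S^f(s)$, positivity was needed only for $\pi_s$. The other numbers $\pi_v$ may be zero.
\end{Remark}

\subsection{Relaxation of the stability condition}
\label{sec:stab}
At any time, at most one word of each length is a suffix of the switching history. For this reason the sum over the words of a given length can be replaced by a maximum.

\begin{Theorem}
\label{th:exp}
Let $w$ satisfy the PE condition, let $f$ have a GCR, and suppose that the numbers $h_k=\max_{|v|=k}\|S^f(v)\|$, $k\ge2$, have a finite sum. Then $S_N(s)\to S^f(s)$ for every $s\in W$. The assumptions on $f$ hold if it has a uniformly exponentially stable DTLSS realization, that is, one with $\|A_v\|\le c\rho^{|v|}$ for all $v\in Q^*$, for some $c>0$ and $0<\rho<1$.
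\end{Theorem}
\begin{proof}
Put $u_t=0$ for $t<0$. Then $\sum_{|v|=k}\|z^v_t\|=\|u_{t-k+1}\|$, so with $K$ as above,
\[
\sum_{|v|=k}\|\corr{z^v}{z^s}\|\le\frac1N\sum_{t=0}^N\|u_{t-k+1}\|\,\|z^s_t\|\le K .
\]
Group the terms of \eqref{eq:key} by the length $k$ of $v$. Each group is a finite sum of norm at most $Kh_k$. Dominated convergence applies to the groups, and we conclude as before. The last claim follows from Lemma~\ref{lem:gcr}.
\end{proof}

\begin{Remark}[The class of maps is larger]
The scalar system with two modes, $A_q=1/2$ and $B_q=C_q=1$, is covered by Theorem~\ref{th:exp}. Its Markov-parameters are not summable over $W$, so its input-output map has no $l_1$-stable realization. The relation between decay of Markov-parameters and exponential stability is studied in \cite{PORD}.
\end{Remark}

The value $\rho=1$ cannot be allowed in Theorem~\ref{th:exp}, whatever estimator is used.

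\begin{Theorem}
\label{th:sharp}
Let $f$ be realized by the scalar system with two modes given by
\[
A_1=B_1=C_2=1,\qquad A_2=B_2=C_1=0 .
\]
There is an (unbounded) input $w$ which satisfies the PE condition and to which the response of $f$ is identically zero, although $S^f(12)=1$. Consequently, no single estimation rule is consistent along $w$ for both $f$ and the zero map.
\end{Theorem}

The input consists of widely spaced impulses which cancel before they can be observed. It is constructed in Appendix~\ref{app}.

\section{Conclusions}
Under the PE condition, the convolution representation of an $l_1$-stable DTLSS is an orthogonal expansion of its output, and the theorem of Petreczky and Bako follows by reading off the coefficients. The same holds under uniform exponential stability. Our counterexample for marginal stability uses an unbounded input, and we have not determined whether a bounded one exists.

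\appendix
\section{Technical proofs}
\label{app}
\begin{proof}[Proof of Theorem \ref{th:sharp}]
List $Q^+$ as $v_1,v_2,\dots$ in order of non-decreasing length, so that $|v_l|\le l$. For $i\ge1$, let $l(i)$ be the unique $l\ge1$ with $i\equiv2^{l-1}\pmod{2^l}$. Then $l(i)\le i$, so we can pad $v_{l(i)}$ on the right with the letter $1$ to a word $s_i$ of length $i$.

The switching signal is the concatenation of the blocks $1^is_i$, $i=1,2,\dots$, where $1^i$ consists of $i$ letters $1$. Block $i$ starts at time $i^2-i$, and its part $s_i$ starts at time $i^2$. Put $u_{i^2}=\sqrt i$ for all $i$, and put $u_{i^2-i}=-\sqrt i$ if $s_i$ begins with $1$. All other $u_t$ are zero.

We first check the response. Suppose that the state is zero at the start of block $i$. If $s_i$ begins with $2$, then the only impulse of the block is multiplied by $B_2=0$, and the state stays zero. If $s_i$ begins with $1$, then the two impulses cancel, and the state is non-zero only at the times $i^2-i+1,\dots,i^2$. At these times the mode is $1$, and $C_1=0$. In both cases the output vanishes on the block and the next block starts from the zero state. Hence $y_t=0$ for all $t$.

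The gaps between impulses tend to infinity. So for fixed $j\ge1$ only finitely many products $u_{t+j}u_t$ are non-zero, which proves \eqref{eq:pe1} and \eqref{eq:pe2}.

For \eqref{eq:pe3}, fix $v\in Q^+$. Let $c_l\in\{0,1,2\}$ count how many of the following two statements hold: (a) the infinite word $v_l111\cdots$ begins with $v$; (b) $v=1^{|v|}$ and $v_l$ begins with $1$. For $i\ge|v|$, block $i$ contributes $i\,c_{l(i)}$ to $\sum_tu_t^2\chi(t,v)$. For each $l$, the quantity
\[
\frac1{k^2}\sum_{i\le k,\ l(i)=l}i
\]
tends to $2^{-l-1}$ as $k\to\infty$. It is at most $2^{1-l}$, because the sum has at most $k/2^{l-1}$ terms. By dominated convergence,
\[
\frac1{k^2}\sum_{i\le k}i\,c_{l(i)}\ \longrightarrow\ \pi_v:=\sum_{l\ge1}2^{-l-1}c_l .
\]
Here $\pi_v>0$, since $v=v_l$ for some $l$. If time $N$ lies in block $k$, then $N/k^2\to1$ as $N\to\infty$, and block $k$ contributes at most $2k$. Hence \eqref{eq:pe3} holds with $\mathcal R=1$.

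Finally, $S^f(12)=C_2B_1=1$, while $f$ and the zero map produce the same data along $w$. No estimate computed from these data can converge to both $1$ and $0$.
\end{proof}

\end{document}
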